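\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OLS}{\mathsf{OLS}}
\newcommand{\SG}{\mathsf{SG}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sns}{Stability}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Auditing Ordinary Least Squares with Clipped Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample stability of a least squares regression is the least total weight that must be taken off the samples to bring a chosen coefficient to zero. Moitra and Rohatgi \cite{MR22} proved that, for $n$ arbitrary samples in $d$ dimensions, it can be compared exactly with a given threshold in time $n^{O(d^3)}$. Their proof enumerates orderings of the samples and then decides a sentence with alternating real quantifiers.

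We give a shorter proof that needs neither step. Among the weight vectors of a given total that produce a given regressor, the one of least Euclidean norm has an explicit formula. Substituting this formula turns the whole problem into one piecewise polynomial equation in $2d$ unknowns. The running time improves to $n^{O(d)}$, which matches the lower bound of \cite{MR22} under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Many empirical findings come down to the sign of one regression coefficient. A study records a response $y_i$, a treatment $X_{i1}$ and controls $X_{i2},\dots,X_{id}$ for each of $n$ subjects. It then computes the \emph{Ordinary Least Squares} (OLS) fit
\[
\hat\beta\in\argmin_{\beta\in\RR^d}\sum_{i=1}^n(\langle X_i,\beta\rangle-y_i)^2,
\]
and reports that the treatment helps if $\hat\beta_1>0$. Before acting on the report, a reader may want to know whether it describes most of the subjects or rests on a handful of them.

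\subsection{Finite-sample stability}

Broderick, Giordano and Meager \cite{BGM20} made this concern quantitative by asking how much of the data must be discarded before the finding disappears. A single small subset can show that a finding is fragile. Showing that it is stable means ruling out exponentially many subsets. Moitra and Rohatgi \cite{MR22} proved that, if samples may be discarded fractionally, the question can nevertheless be settled in polynomial time for every fixed $d$.

The question is purely existential: it asks whether certain weights exist. To get rid of the $n$ weight variables, however, the proof in \cite{MR22} introduces a universal quantifier, and it ends with an exponent cubic in $d$. So we ask: \emph{Can the weights be eliminated by simply writing them down in terms of $O(d)$ parameters?}

\subsection{Formal problem statement}

The input is a list of samples $(X_i,y_i)_{i=1}^n$ in $\RR^d\times\RR$, where $n\ge2$ and $d\ge1$. Nothing is assumed about their distribution, rank or general position.

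\begin{definition}[\cite{MR22}]\label{def:stability}
For $w\in[0,1]^n$, let $\OLS(X,y,w)$ be the set of minimizers over $\beta\in\RR^d$ of the weighted loss
\[
L_w(\beta):=\sum_{i=1}^n w_i(\langle X_i,\beta\rangle-y_i)^2 .
\]
Call a pair $(w,\beta)$ \emph{feasible} if $\beta\in\OLS(X,y,w)$ and $\beta_1=0$. The \emph{finite-sample stability} is
\[
\sns(X,y):=\inf\{\,n-\norm{w}_1 : (w,\beta)\text{ is feasible}\,\}.
\]
\end{definition}

The pair $(0,0)$ is feasible, so the stability lies in $[0,n]$. As in \cite{MR22}, time is measured in arithmetic operations and comparisons on real numbers unless stated otherwise.

\subsection{Results}

We prove the exact auditing theorem of Moitra and Rohatgi \cite[Theorem~1.2]{MR22}, with $O(d)$ in place of their exponent $O(d^3)$.

\begin{theorem}\label{thm:main}
For arbitrary samples $(X_i,y_i)_{i=1}^n$ in $\RR^d\times\RR$ and any real $k\ge0$, the inequality $\sns(X,y)\le k$ can be decided deterministically in time $n^{O(d)}$. If the inputs are rationals of bit length at most $B$, then $n^{O(d)}\poly(B)$ bit operations suffice.
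\end{theorem}

The Exponential Time Hypothesis excludes time $n^{o(d)}$ \cite[Theorem~1.3]{MR22}, so under that hypothesis the exponent is optimal up to a constant factor. We do not reprove this lower bound, or the approximation results of \cite{MR22}.

\paragraph{What is simpler?} The proof in \cite{MR22} has four steps:
\begin{enumerate}
\item Convex separation rewrites the problem as an $\exists\forall\exists$ sentence.
\item A greedy argument replaces the innermost quantifier by a choice of ordering of the samples.
\item The orderings that can occur are listed by enumerating sign vectors of polynomials.
\item The remaining sentence is passed to Renegar's decision procedure for alternating quantifiers.
\end{enumerate}
Our proof applies Lagrange multipliers once and then enumerates sign vectors. It has no orderings and no alternation. Of the two algorithms from real algebraic geometry used in steps 3 and 4, it needs only the more basic one. We also include a short check that the infimum in Definition~\ref{def:stability} is attained. Both proofs need this fact, and it is left implicit in \cite{MR22}.

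\paragraph{Extensions.} The same argument speeds up the corresponding test for instrumental variables (IV) regression; see Appendix~\ref{app:iv}.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:overview} explains the idea. Appendix~\ref{app:proof} contains the complete proof of Theorem~\ref{thm:main}. Appendices~\ref{app:iv} and~\ref{app:code} give the IV extension and pseudocode.

\section{Related work}\label{sec:related}

\paragraph{Exact auditing.} The closest work is \cite{MR22}, which contains the only earlier proof we know that the stability can be decided in polynomial time in every fixed dimension. We take three ideas from it: expressing feasibility by the normal equations, applying convex duality to the weights with the regressor held fixed, and enumerating sign vectors in the resulting $O(d)$ variables. The difference lies in which convex problem is dualized. None of the lemmas of \cite{MR22} is assumed here.

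Later exact methods address other settings. Freund and Hopkins \cite{FH23} give near-linear-time algorithms for a single binary treatment and for difference-in-differences, and apply branch-and-bound to general instances. Konrad and Kuschnig \cite{KK26a,KK26b} find optimal deletions when the adjustment for the controls is held fixed, whereas Definition~\ref{def:stability} refits every coefficient.

\paragraph{Heuristics and certificates.} Searches guided by influence functions \cite{BGM20,KZC21} give upper bounds on the number of samples that must be removed. The spectral method of \cite{FH23} and the algorithms of Rubinstein and Hopkins \cite{RH24} certify lower bounds. These methods are far more practical than ours, but their bounds need not meet.

\paragraph{Minimum-norm weights.} Our formula for the weights (Lemma~\ref{lem:clip}) is classical. It underlies truncated linear calibration in survey sampling \cite{DS92}, and it is a finite-dimensional case of results on constrained best approximation \cite{CDW90,DLW97}. Exponential tilting plays a similar part for the $s$-value \cite{GR21}, a stability measure defined by relative entropy. Our contribution is to notice that the formula can be used for finite-sample stability, whose own objective is linear, and that it removes the need for quantifier alternation.

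\section{Preliminaries}\label{sec:prelim}

Let $\clip(s)=\min(1,\max(0,s))$, applied coordinatewise to vectors. Let $\tilde X_i\in\RR^{d-1}$ be $X_i$ without its first coordinate. For $\lambda\in\RR^{d-1}$, the regressor $(0,\lambda)$ has residuals
\[
r_i(\lambda)=\langle\tilde X_i,\lambda\rangle-y_i .
\]
Since $L_w$ is convex, its minimizers are the zeros of its gradient. Hence, for $w\in[0,1]^n$,
\begin{equation}\label{eq:normal}
(w,(0,\lambda))\text{ is feasible}\quad\Longleftrightarrow\quad\sum_{i=1}^n w_i\,r_i(\lambda)X_i=0 .
\end{equation}
Given $k\in[0,n]$, define
\[
A(\lambda)=\begin{pmatrix}1&\cdots&1\\ r_1(\lambda)X_1&\cdots&r_n(\lambda)X_n\end{pmatrix}\in\RR^{(d+1)\times n},
\qquad
b=\begin{pmatrix}n-k\\0\end{pmatrix}\in\RR^{d+1}.
\]
Thus $A(\lambda)w=b$ says that $w$ has total weight $n-k$ and satisfies \eqref{eq:normal}. The entries of $A(\lambda)$ are affine in $\lambda$.

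We use the Lagrange multiplier rule in the following form. Because all the constraints are affine, it requires no rank or strict feasibility hypothesis.

\begin{theorem}[{Lagrange multipliers \cite[Section~28]{Roc70}}]\label{thm:kkt}
Let $A\in\RR^{m\times n}$ and $b\in\RR^m$, and let $\varphi:\RR^n\to\RR$ be convex and differentiable. If $w$ minimizes $\varphi$ over $\{w\in[0,1]^n:Aw=b\}$, then there are $z\in\RR^m$ and $\mu,\nu\in\RR_{\ge0}^n$ such that
\[
\nabla\varphi(w)=A^Tz+\mu-\nu\qquad\text{and}\qquad\mu_iw_i=\nu_i(1-w_i)=0\quad\text{for all }i.
\]
\end{theorem}

\section{Overview of the Algorithm}\label{sec:overview}

For a list $g=(g_1,\dots,g_m)$ of real polynomials in $N$ variables, write
\[
\SG(g)=\{(\sign g_1(x),\dots,\sign g_m(x)):x\in\RR^N\}\subseteq\{-1,0,1\}^m
\]
for its set of \emph{sign vectors}. Our only subroutine is the following standard one, which \cite{MR22} uses to list orderings.

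\begin{theorem}[{\cite[Proposition~4.1]{Ren92}}]\label{thm:signs}
If $g_1,\dots,g_m$ have degree at most $D$, where $D\ge2$, then $\SG(g)$ has at most $(mD)^{O(N)}$ elements and can be listed deterministically in time $(mD)^{O(N)}$. For integer coefficients of bit length at most $B$, this takes $(mD)^{O(N)}\poly(B)$ bit operations.
\end{theorem}

\paragraph{Writing down the weights.} We must decide whether $A(\lambda)w=b$ for some $\lambda$ and some $w\in[0,1]^n$. The obstacle is that $w$ has $n$ coordinates. For fixed $\lambda$, it is natural to maximize the total weight subject to \eqref{eq:normal}. But the multipliers of this linear program do not specify the weights of tied samples, and on degenerate data almost all samples can be tied.

We only need \emph{some} solution, so we are free to choose a different objective. We fix the total weight and minimize $\norm{w}_2^2$. This objective is strictly convex, and its multipliers $z=(z_0,u)\in\RR\times\RR^d$ specify every weight:
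\[
w_i=\clip\bigl(z_0+r_i(\lambda)\langle X_i,u\rangle\bigr).
\]
The only unknowns left are the $2d$ coordinates of $(\lambda,z)$.

\paragraph{Searching the pieces.} After this substitution, $A(\lambda)w=b$ is a piecewise polynomial equation, whose pieces are determined by the signs of $2n$ quadratics. Theorem~\ref{thm:signs} lists the pieces, and one more call per piece tests whether it contains a solution. Such repeated use of sign enumeration is standard; see, for example, \cite[Section~5.3]{KP06}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

If $k\ge n$ the answer is yes, so assume $0\le k<n$. We first replace the infimum by an equation. A little care is needed because the regressors in a minimizing sequence may be unbounded.

\begin{lemma}\label{lem:attain}
$\sns(X,y)\le k$ if and only if $A(\lambda)w=b$ for some $\lambda\in\RR^{d-1}$ and $w\in[0,1]^n$.
\end{lemma}

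\begin{proof}
The ``if'' direction follows from \eqref{eq:normal}. Conversely, suppose $\sns(X,y)\le k$. By compactness of $[0,1]^n$, there are feasible pairs $(w^{(t)},\beta^{(t)})$ with $w^{(t)}\to w$ and $\norm{w}_1\ge n-k$. Let $\beta^*=(0,\lambda)$ minimize $L_w$ over the subspace $\{\beta_1=0\}$; a least squares problem always has a minimizer. Fix $c\in(0,1)$. For large $t$ we have $w^{(t)}\ge cw$ coordinatewise, and so every $\beta\in\RR^d$ satisfies
\[
c\,L_w(\beta^*)\le c\,L_w(\beta^{(t)})\le L_{w^{(t)}}(\beta^{(t)})\le L_{w^{(t)}}(\beta).
\]
Letting $t\to\infty$ and then $c\to1$ gives $L_w(\beta^*)\le L_w(\beta)$. Thus $(w,\beta^*)$ is feasible. Since \eqref{eq:normal} is homogeneous in $w$, we can scale $w$ down to total weight $n-k$, and then $A(\lambda)w=b$.
\end{proof}

The next lemma eliminates the weights.

\begin{lemma}\label{lem:clip}
Let $A\in\RR^{m\times n}$ and $b\in\RR^m$. Then $Aw=b$ for some $w\in[0,1]^n$ if and only if $A\clip(A^Tz)=b$ for some $z\in\RR^m$.
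\end{lemma}

\begin{proof}
The ``if'' direction holds because $\clip(A^Tz)\in[0,1]^n$. Conversely, let $w$ minimize $\frac12\norm{w}_2^2$ over the nonempty compact set $\{w\in[0,1]^n:Aw=b\}$. Theorem~\ref{thm:kkt} gives $w=A^Tz+\mu-\nu$. If $(A^Tz)_i<w_i$, then $\mu_i>0$, so $w_i=0$. If $(A^Tz)_i>w_i$, then $\nu_i>0$, so $w_i=1$. Otherwise $(A^Tz)_i=w_i\in[0,1]$. In all three cases $w_i=\clip((A^Tz)_i)$.
\end{proof}

It remains to solve an equation in $2d$ variables.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f(\lambda,z)=A(\lambda)^Tz$. Its coordinates $f_1,\dots,f_n$ are polynomials of degree at most $2$ in $(\lambda,z)\in\RR^{d-1}\times\RR^{d+1}$. By Lemma~\ref{lem:attain}, and by Lemma~\ref{lem:clip} applied to each $A(\lambda)$,
\begin{equation}\label{eq:key}
\sns(X,y)\le k\quad\Longleftrightarrow\quad\exists(\lambda,z)\in\RR^{2d}:\ A(\lambda)\clip(f(\lambda,z))=b.
\end{equation}
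Let $g=(f_1,\dots,f_n,f_1-1,\dots,f_n-1)$. For each $\sigma\in\SG(g)$, define the polynomials
\begin{equation}\label{eq:piece}
w^\sigma_i=\begin{cases}0&\text{if $\sigma$ prescribes }f_i<0,\\ 1&\text{if $\sigma$ prescribes }f_i>1,\\ f_i&\text{otherwise,}\end{cases}
\qquad\qquad
F_\sigma=\norm{A(\lambda)w^\sigma-b}_2^2 .
\end{equation}
At every point where $g$ has sign vector $\sigma$, we have $w^\sigma=\clip(f)$. Such a point therefore solves the equation in \eqref{eq:key} exactly when $F_\sigma$ vanishes there. Hence
\[
\sns(X,y)\le k\quad\Longleftrightarrow\quad(\sigma,0)\in\SG(g,F_\sigma)\ \text{ for some }\sigma\in\SG(g).
\]
The algorithm checks the right-hand side by listing $\SG(g)$ and then each $\SG(g,F_\sigma)$.

Every call to Theorem~\ref{thm:signs} involves at most $2n+1$ polynomials of degree at most $6$ in $2d$ variables. They can be written out in time $\poly(n,d)$, and the call takes time $n^{O(d)}$. There are $1+|\SG(g)|\le n^{O(d)}$ calls, so the total time is $n^{O(d)}$. For rational inputs of bit length at most $B$, clearing denominators gives integer coefficients of bit length $\poly(n,d,B)$, and the bound on bit operations follows in the same way.
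\end{proof}

\section{Extension to IV Linear Regression}\label{app:iv}

In IV regression each sample also carries instruments $Z_i\in\RR^p$, and the equation in \eqref{eq:normal} is replaced by
\begin{equation}\label{eq:iv}
\sum_{i=1}^n w_i\,r_i(\lambda)Z_i=0 .
\end{equation}
The method of \cite{MR22} performs the following test in time $n^{O(dp(d+p))}$.

\begin{theorem}
Given arbitrary samples $(X_i,y_i,Z_i)_{i=1}^n$ and $k\in[0,n]$, one can decide in time $n^{O(d+p)}$ whether \eqref{eq:iv} holds for some $\lambda\in\RR^{d-1}$ and some $w\in[0,1]^n$ with $\norm{w}_1\ge n-k$.
\end{theorem}

\begin{proof}
By scaling $w$, we may require $\norm{w}_1=n-k$. Let $A(\lambda)$ have columns $(1,r_i(\lambda)Z_i)\in\RR^{p+1}$, so that the question is whether $A(\lambda)w=b$ is solvable with $w\in[0,1]^n$. Lemma~\ref{lem:clip} turns this into the right-hand side of \eqref{eq:key}, now in $(d-1)+(p+1)=d+p$ variables. The same algorithm decides it.
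\end{proof}

We state this result in terms of the existence of weights because, for IV regression, the infimum of $n-\norm{w}_1$ need not be attained. For example, take $n=d=2$ and $p=1$, with $Z_1=Z_2=y_1=y_2=\tilde X_1=1$ and $\tilde X_2=-1$. Then \eqref{eq:iv} reads $(w_1-w_2)\lambda=w_1+w_2$. This is solvable at $w=(1,1-\epsilon)$ for every $\epsilon\in(0,1]$, but not at $w=(1,1)$.

\section{Formal pseudocode}\label{app:code}

\begin{algorithm}[H]
\caption{Deciding whether $\sns(X,y)\le k$}
\begin{algorithmic}[1]
\Procedure{ClipAndCheck}{$(X_i,y_i)_{i=1}^n,\ k$}
\If{$k\ge n$} \Return yes \EndIf
\State $f\gets A(\lambda)^Tz$ \Comment{$n$ quadratics in the variables $(\lambda,z)$}
\State $g\gets(f_1,\dots,f_n,f_1-1,\dots,f_n-1)$
\For{$\sigma\in\SG(g)$}
\State Form $F_\sigma$ as in \eqref{eq:piece}
\If{$(\sigma,0)\in\SG(g,F_\sigma)$} \Return yes \EndIf
\EndFor
\State \Return no
\EndProcedure
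\end{algorithmic}
\end{algorithm}

\end{document}
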